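# Estimating the Best Rank-$k$ Tensor Approximation Error with Order-Independent Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that estimates, to additive error $\epsilon$, the smallest squared loss that a sum of $k$ separable functions can achieve on a bounded target of $n$ independent variables. It makes $\mathrm{poly}(k/\epsilon)$ non-adaptive queries, with no dependence on $n$ or on the domains of the variables. Earlier guarantees of this kind cover a fixed number of variables, or cover $k=1$ and lose a constant factor in the error. Our estimate relaxes neither the rank nor the error, and it places no bound on the norms or the conditioning of the factors. The main tool is an order reduction theorem: randomly hashing the modes of any real or complex tensor into $\mathrm{poly}(k/\epsilon)$ buckets preserves its squared distance to CP rank $k$, up to an $\epsilon$ fraction of its squared norm. We also show that queries are necessary, and that their number must grow polynomially with $k$.

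## 1 Introduction

A standard way to fit a function of many variables is by a short sum of separable functions. This model is known as a separated representation in regression (Beylkin et al., 2009), as a shallow convolutional arithmetic circuit in deep learning theory (Cohen et al., 2016), and as the CP format in tensor computations. Fitting it takes an amount of data that grows with the number of variables. One would like to know beforehand whether a given width $k$ is adequate.

Formally, let $\mu=\mu_1\times\cdots\times\mu_n$ be a product distribution, and let $f$ be a measurable function on its domain with values in $[-1,1]$. We can draw unlabeled points from $\mu$ and query $f$. Our goal is to estimate

$$\mathrm{err}_k(f):=\inf_{g_{j,i}\in L^2(\mu_i)}\ \mathbb E_{x\sim\mu}\Big(f(x)-\sum_{j=1}^k\prod_{i=1}^n g_{j,i}(x_i)\Big)^2. \tag{1}$$

This is the problem of estimating learnability (Kong & Valiant, 2018), or of tolerant testing (Parnas et al., 2006), for tensor rank.

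### 1.1 Our Main Results

- For $n=2$, the quantity (1) is a tail of singular values, and sampling estimates it at a cost independent of the size of the matrix (Frieze et al., 2004). For $k=1$, the product test of Harrow & Montanaro (2013) determines it up to a constant factor, for any $n$. This leaves the following question.

  *Can $\mathrm{err}_k(f)$ be estimated, for every $k$ and to any additive accuracy, with a number of queries that does not depend on $n$?*

  Theorem 2.5 shows that $\mathrm{poly}(k/\epsilon)$ queries suffice. For $k\ge2$ we know of no earlier bound independent of $n$, even for distinguishing $\mathrm{err}_k(f)=0$ from $\mathrm{err}_k(f)\ge\epsilon$.

- Sampling and sketching shrink the dimension of each mode of a tensor, but they leave the number of modes unchanged. Merging modes does reduce their number. However, it enlarges the model, since each factor may now depend arbitrarily on a whole group of variables.

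  *Can the order of a tensor be reduced obliviously while preserving its best rank-$k$ error?*

  Theorem 4.5 shows that merging the modes at random into $\mathrm{poly}(k/\epsilon)$ buckets does this. It holds for every tensor, including those far from low rank, with the same $k$ before and after merging.

- Proposition 5.1 gives three limitations. Matrix flattenings can all have rank $k$ while $\mathrm{err}_k(f)$ is nearly maximal. With random labeled examples in place of queries, $\Omega(n)$ examples are needed. With queries, $\Omega(\sqrt k)$ are needed.

### 1.2 Our Techniques

- Say that a tensor has *low degree* if it departs from some rank-one tensor in only a few modes at a time. In Section 3 we show that if a tensor is uncorrelated with all low-degree tensors, then after hashing it is uncorrelated with all rank-$k$ tensors. The difficulty is that the rank-$k$ tensor is chosen after the hash function. We contract a few buckets against one of its terms. The result lies near a small subspace that does not depend on how the other modes are hashed, and on that subspace we have uniform concentration. A weak regularity argument, as in Frieze & Kannan (1999), then reduces the problem to sums of a few low-degree tensors.

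- In Section 4 we convert a rank-$k$ approximation over buckets into a rank-$k$ approximation over the original modes. The conversion is nonlinear and creates new higher-order terms. Because the $k$ summands may be huge and nearly cancel, these terms cannot be bounded one summand at a time. We control them through leverage scores. After a few buckets are set aside, every other bucket has small leverage relative to them, so each new term is dominated by terms that were already present.

### 1.3 Related Work

Testing matrix rank in Hamming distance was studied by Krauthgamer & Sasson (2003) and Balcan et al. (2019). Hayashi & Yoshida (2017) estimate the residual of a Tucker decomposition from a random subtensor, whose size is exponential in the order. Song et al. (2019) give relative-error CP approximation algorithms for tensors of fixed order.

The product test was introduced for copies of a quantum state. Its analysis was simplified by Soleimanifar & Wright (2022) and made tight by Beckey et al. (2026). Our Lemma 3.1 is a version of it for sparse random subsets of modes. Dinur & Golubev (2019) test rank one for sign tensors in Hamming distance. Bakshi et al. (2025) find the closest product state to any additive accuracy, at a cost that grows with $n$. For tensor trains and tree networks, the number of copies needed for testing must grow with $n$ (Soleimanifar & Wright, 2022; Lovitz & Lowe, 2024).

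Random partitions of the variables are a basic tool for testing juntas and classes close to juntas (Fischer et al., 2004; Diakonikolas et al., 2007). Separable functions, such as parities, need not be close to any junta. The closest antecedent of Theorem 4.5 is the result of Draisma & Kuttler (2014) that border rank at most $k$ is defined by equations inherited from tensors of bounded order. Their proof uses Noetherianity and gives neither an explicit order nor an error bound.

## 2 Preliminaries

Let $H_1,\dots,H_n$ be Hilbert spaces over $\mathbb R$ or $\mathbb C$, and let $H_U=\bigotimes_{i\in U}H_i$. An empty product is the scalar field. In Sections 3 and 4 the spaces are finite dimensional, a restriction we remove when proving Theorem 4.5. We write $\|\cdot\|$ for the Hilbert norm of a tensor and the operator norm of a map. An operator on some modes acts as the identity on the others. We write $\rho_U(T)$ for the partial trace of $TT^*$ over the modes outside $U$. A *$p$-random* set contains each element independently with probability $p$.

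A tensor has *rank at most $k$* if it is a sum of $k$ product tensors. Define

$$\kappa_k(T):=\sup\{|\langle T,S\rangle| : \mathrm{rank}(S)\le k,\ \|S\|\le1\}.$$

Since rank is invariant under scaling, $\mathrm{err}_k(T):=\inf_{\mathrm{rank}(S)\le k}\|T-S\|^2=\|T\|^2-\kappa_k(T)^2$. For $H_i=L^2(\mu_i)$ this agrees with (1).

**Definition 2.1 (Hashed tensor).** For $h:[n]\to[q]$, the *buckets* are the sets $D_b=h^{-1}(b)$. We write $T^h$ for $T$ regarded as an order-$q$ tensor in $\bigotimes_b H_{D_b}$. A *random* $h$ has independent uniform values.

Merging modes cannot increase rank, so $\kappa_k(T)\le\kappa_k(T^h)$ for every $h$.

**Definition 2.2 (Degree).** A *reference* $u$ is a tuple of unit vectors $u_i\in H_i$, identified with $\bigotimes_iu_i$. Let $Q_i^u=I-u_iu_i^*$ act on mode $i$, and set

$$N_u=\sum_iQ_i^u,\qquad P_{u,G}=\prod_{i\in G}(I-Q_i^u).$$

The commuting projectors $Q_i^u$ split a tensor into orthogonal components, indexed by the set of *excited* modes, those on which $Q_i^u=1$. Let $\Pi_{u,m}$ project onto the components with at most $m$ excited modes. Tensors in its range have *degree at most $m$ about $u$*.

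For references $u,v$, let $d(u,v)=\sum_i(1-|\langle u_i,v_i\rangle|^2)$. The $i$-th summand equals both $\frac12\|Q_i^u-Q_i^v\|_F^2$ and $\|Q_i^u-Q_i^v\|^2$, computed on $H_i$. Hence $\sqrt d$ satisfies the triangle inequality, and

$$N_u\preceq2N_v+2d(u,v)I. \tag{2}$$

All of these notions also apply with buckets as modes. In that case we write $d_h$ for the distance.

The next lemma lets us handle low-rank tensors without bounding their coefficients.

**Lemma 2.3 (Covering).** *Let $x=\sum_{j=1}^kc_j\otimes v_j$, where the $v_j$ are references and the $c_j$ lie in an auxiliary Hilbert space. For any $y$ and any disjoint sets of modes $G_1,\dots,G_k$,*

$$|\langle x,y\rangle|^2\le\|x\|^2\sum_j\|P_{v_j,G_j}y\|^2. \tag{3}$$

*Consequently, for a $(1/k)$-random set $G$, and with the convention $0^0=1$,*

$$|\langle x,y\rangle|^2\le\|x\|^2\sum_j\mathbb E\|P_{v_j,G}y\|^2=\|x\|^2\sum_j\langle y,(1-1/k)^{N_{v_j}}y\rangle. \tag{4}$$

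We prove this lemma in Appendix A.

### 2.1 Estimating $\mathrm{err}_k(f)$ from Queries

Let $\mathrm{clip}_\tau$ denote truncation to $[-\tau,\tau]$. Let $C$ be the constant of Theorem 4.5, and let $C'$ be a large absolute constant.

> **Algorithm 1: RankError**
>
> **input:** query access to $f$, samples from $\mu$, $k\ge1$, $\epsilon\in(0,1/2]$
>
> **output:** an estimate of $\mathrm{err}_k(f)$
>
> 1. Set $\epsilon'=\epsilon/20$, $q=\lceil(k/\epsilon')^C\rceil$, $r=\lceil kq^2/\epsilon'^4\rceil$, $\tau=1/\epsilon'$ and $N=\lceil C'kqr\log(2q)/\epsilon'^6\rceil$.
> 2. Draw a random $h:[n]\to[q]$ and independent points $x^1,\dots,x^r\sim\mu$.
> 3. For $a\in[r]^q$, let $A(a)$ denote the value of $f$ at the point that agrees with $x^{a_b}$ on each bucket $D_b$.
> 4. Draw $a^1,\dots,a^N$ independently and uniformly from $[r]^q$. Query each $A(a^t)$ and each $f(x^t)$.
> 5. Let $\hat\kappa=\sup_S\frac1N\sum_tA(a^t)\,\mathrm{clip}_\tau(S(a^t))$, over real tensors $S$ on $[r]^q$ of rank at most $k$ with $\mathbb E_aS(a)^2\le1$.
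> 6. **return** $\frac1r\sum_tf(x^t)^2-\hat\kappa^2$.

**Overview of Algorithm 1.** Hashing reduces the order to $q$. The unlabeled points reduce each mode to dimension $r$. The resulting tensor $A$ still has $r^q$ entries, so we read a random subset of them. Clipping is needed because a rank-$k$ tensor of unit norm can have very large entries. The next lemma covers everything except the hashing.

**Lemma 2.4.** *For every fixed $h$, with probability at least $1-3\epsilon'$, the output of Algorithm 1 is within $7\epsilon'$ of $\mathrm{err}_k(f^h)$.*

The proof is in Appendix A. Combining the lemma with Theorem 4.5 at accuracy $\epsilon'$ gives our main theorem.

**Theorem 2.5.** *For every $n$, every product distribution $\mu$, every $f$ with values in $[-1,1]$, every $k\ge1$ and every $\epsilon\in(0,1/2]$, Algorithm 1 uses $\mathrm{poly}(k/\epsilon)$ unlabeled samples and non-adaptive queries. With probability at least $9/10$, its output is within $\epsilon$ of $\mathrm{err}_k(f)$.*

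**Remark on the runtime.** Line 5 is a semialgebraic optimization problem in $\mathrm{poly}(k/\epsilon)$ variables. Decision procedures for the reals (Renegar, 1992) approximate its value in time $\exp(\mathrm{poly}(k/\epsilon))$. The only work that depends on $n$ is drawing $h$ and forming the query points. The degree of the polynomial in Theorem 2.5 is large, and we have not tried to optimize it.

## 3 Tensors that Correlate with Low Rank after Hashing

We first show that a tensor has low degree if a sparse random set of its modes nearly factors out.

**Lemma 3.1 (Sparse product test).** *Let $\xi$ be a unit tensor and let $D$ be a $p$-random set of its modes, where $0<p<1/2$. If $\mathbb E\,\mathrm{tr}\,\rho_D(\xi)^2\ge1-\gamma$, then some reference $u$ satisfies $\langle\xi,(1-2p)^{N_u}\xi\rangle\ge1-4\gamma$.*

This lemma requires a nearly perfect factorization, while we start from a small correlation. We bridge the gap by conditioning on batches of buckets until the next batch becomes predictable. Similar conditioning is used in correlation rounding (Barak et al., 2011).

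**Lemma 3.2 (Inverse theorem).** *Let $k\ge1$, $\epsilon\in(0,1/2]$ and $\alpha=\epsilon^4/(8k^2)$. There are integers $q_0,m\le\mathrm{poly}(k/\epsilon)$ with the following property. Suppose $\|T\|\le1$ and $\|\Pi_{u,m}T\|<\alpha$ for every reference $u$. Then for every $q\ge q_0$, a random $h:[n]\to[q]$ satisfies $\kappa_k(T^h)\le\epsilon$ with probability at least $1-\epsilon$.*

Both lemmas are proved in Appendix B. Note that $m$ does not grow with $q$, so we are free to take $q$ much larger than $m$ below.

## 4 Splitting Buckets without Increasing the Rank

### 4.1 Leverage Scores of Buckets

After hashing, a low-degree tensor rarely has two excited modes in one bucket. It is therefore enough to consider bucket factors of the form $u_{D_b}+\sum_{i\in D_b}w_i\otimes u_{D_b\setminus i}$. We would like to replace such a factor by the product $\bigotimes_{i\in D_b}(u_i+w_i)$.

To control this replacement we use leverage scores measured relative to a subset (Cohen et al., 2015). We make them small by repeatedly removing a barycentric spanner (Awerbuch & Kleinberg, 2004), much as Koutis (2014) removes graph spanners to bound effective resistances.

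**Lemma 4.1 (Peeling).** *For any finite family $(C_b)$ of positive semidefinite $k\times k$ matrices and any $\eta\in(0,1)$, there is a set $\mathcal S$ of at most $k\lceil k^2/\eta\rceil$ indices such that $C_b\preceq\eta\sum_{b'\in\mathcal S}C_{b'}$ for every $b\notin\mathcal S$.*

**Lemma 4.2 (Splitting).** *Let $\beta\in(0,1/2]$ and $\Gamma\ge1$. Let $u$ be a reference, and let vectors $w_{j,i}\perp u_i$ satisfy $\sum_i\|w_{j,i}\|^2\le\Gamma$ for each $j\in[k]$. For arbitrary vectors $c_j$ in an auxiliary Hilbert space, define*

$$Y(w)=\sum_{j=1}^kc_j\otimes\bigotimes_b\Big(u_{D_b}+\sum_{i\in D_b}w_{j,i}\otimes u_{D_b\setminus i}\Big),\qquad Y'(w)=\sum_{j=1}^kc_j\otimes\bigotimes_i(u_i+w_{j,i}).$$

*There is a set $\mathcal E$ of at most $E(k,\Gamma,\beta)=\mathrm{poly}(k\Gamma/\beta)$ buckets such that, if $w^\circ$ is $w$ with all vectors in these buckets set to zero, then*

$$\|Y'(w^\circ)-Y(w^\circ)\|\le\beta\|Y(w)\|.$$

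The error is relative to the norm of the sum, however large the $c_j$ are. For the proofs see Appendix C.

### 4.2 Sums of Low-Degree Tensors

Lemma 4.2 requires all summands to be near one reference. To arrange this we cluster the summands, and we show that distant clusters barely interact. A *product projector* is a tensor product of orthogonal projectors, one on each mode.

**Lemma 4.3 (Separation).** *Let $m\ge1$, $\beta\in(0,1/2]$ and $\Delta=24k^2m\beta^{-2}\ln(4k/\beta^2)$. Let $x$ lie in the span of at most $k$ references $v_j$, and let $F,F'$ be product projectors.*

1. *If $y$ lies in the span of at most $k$ references, each at distance $d\ge\Delta$ from every $v_j$, then $|\langle Fx,F'y\rangle|\le\beta\|x\|\|y\|$.*
2. *If $y$ has degree at most $m$ about a reference at distance $d\ge\Delta$ from every $v_j$, then $|\langle Fx,y\rangle|\le\beta\|x\|\|y\|$.*

**Lemma 4.4.** *Let $\epsilon\in(0,1/2]$ and $X=\sum_{l=1}^sT_l$, where $\|T_l\|\le1$ and $T_l$ has degree at most $m$ about a reference $u^l$. There is $q_1\le\mathrm{poly}(ksm/\epsilon)$ such that for every $q\ge q_1$, a random $h:[n]\to[q]$ has the following property with probability at least $1-\epsilon$. For every unit tensor $S$ with $\mathrm{rank}(S^h)\le k$, there is a tensor $S'$ with*

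$$\mathrm{rank}(S')\le k,\qquad\|S'\|\le1+\epsilon,\qquad|\langle X,S-S'\rangle|\le\epsilon.$$

We prove these lemmas in Appendix D.

### 4.3 Order Reduction

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds. Let $T$ be a real or complex tensor of any order $n$, let $k\ge1$ and $\epsilon\in(0,1/2]$, and let $q\ge(k/\epsilon)^C$. With probability at least $1-\epsilon$ over a random $h:[n]\to[q]$,*

$$\mathrm{err}_k(T)-\epsilon\|T\|^2\le\mathrm{err}_k(T^h)\le\mathrm{err}_k(T).$$

The proof is in Appendix E. In terms of networks, a product network of width $k$ gains almost nothing when its univariate units are replaced by arbitrary functions of $q$ random groups of variables.

## 5 Lower Bounds

**Proposition 5.1.**

1. *There are functions $f:[k]^3\to\{\pm1\}$ whose matrix flattenings all have rank at most $k$, and for which $\mathrm{err}_k(f)=1-o(1)$ under the uniform distribution as $k\to\infty$.*
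2. *Estimating $\mathrm{err}_1(f)$ to within $1/3$, with probability $9/10$, from random labeled examples requires $\Omega(n)$ examples.*
3. *Estimating $\mathrm{err}_k(f)$ to within $1/3$, with probability $9/10$, requires $\Omega(\sqrt k)$ queries, even if they are adaptive.*

See Appendix F for the proof.

## References

- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
- Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., and Tang, E. Learning the closest product state. STOC, 2025.
- Balcan, M.-F., Li, Y., Woodruff, D., and Zhang, H. Testing matrix rank, optimally. SODA, 2019.
- Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
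- Beckey, J., Jeronimo, F. G., and Wu, P. An optimal analysis of the product test. arXiv:2607.21477, 2026.
- Beylkin, G., Garcke, J., and Mohlenkamp, M. Multivariate regression and machine learning with sums of separable functions. *SIAM J. Sci. Comput.*, 2009.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. ITCS, 2015.
- Cohen, N., Sharir, O., and Shashua, A. On the expressive power of deep learning: a tensor analysis. COLT, 2016.
- Diakonikolas, I., Lee, H., Matulef, K., Onak, K., Rubinfeld, R., Servedio, R., and Wan, A. Testing for concise representations. FOCS, 2007.
- Dinur, I. and Golubev, K. Direct sum testing: the general case. RANDOM, 2019.
- Draisma, J. and Kuttler, J. Bounded-rank tensors are defined in bounded degree. *Duke Math. J.*, 2014.
- Fischer, E., Kindler, G., Ron, D., Safra, S., and Samorodnitsky, A. Testing juntas. *J. Comput. Syst. Sci.*, 2004.
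- Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.
- Harrow, A. and Montanaro, A. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM*, 2013.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Hayashi, K. and Yoshida, Y. Fitting low-rank tensors in constant time. NeurIPS, 2017.
- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- Koutis, I. Simple parallel and distributed algorithms for spectral graph sparsification. SPAA, 2014.
- Krauthgamer, R. and Sasson, O. Property testing of data dimensionality. SODA, 2003.
- Lovitz, B. and Lowe, A. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417, 2024.
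- Parnas, M., Ron, D., and Rubinfeld, R. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.
- Renegar, J. On the computational complexity and geometry of the first-order theory of the reals. *J. Symbolic Comput.*, 1992.
- Soleimanifar, M. and Wright, J. Testing matrix product states. SODA, 2022.
- Song, Z., Woodruff, D., and Zhong, P. Relative error tensor low rank approximation. SODA, 2019.

## Appendix A. Preliminary Results

### A.1 Proof of Lemma 2.3

The projectors $P_j=P_{v_j,G_j}$ commute, and $I-P_j$ annihilates the $j$-th summand of $x$. So $x$ lies in the range of the projector $I-\prod_j(I-P_j)$, which is at most $\sum_jP_j$ in the semidefinite order. Cauchy–Schwarz gives (3).

To obtain (4), assign each mode independently and uniformly to one of $G_1,\dots,G_k$ and take expectations. ∎

### A.2 Proof of Lemma 2.4

**Sampling the modes.** Let $g$ be a function of $q$ independent variables with $|g|\le1$, and fix a mode $b$. The tensors of rank at most $k$ form the union of the subspaces $H_b\otimes W$, where $W$ ranges over spans of $k$ product functions of the other variables. Write $g_y$ for $g$ with variable $b$ fixed to $y$. Then

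$$\kappa_k(g)^2=\sup_W\mathrm{tr}(P_W\Sigma),\qquad\Sigma=\mathbb E_y[g_yg_y^*].$$

Replacing variable $b$ by a uniform choice among $r$ independent samples replaces $\Sigma$ by an empirical mean $\hat\Sigma$. Since $\|g_y\|\le1$, we have $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le1/r$. Since $\|P_W\|_F\le\sqrt k$, the expected absolute change in $\kappa_k^2$ is at most $\sqrt{k/r}$.

Apply this to the $q$ modes of $f^h$ in turn. With the uniform measure on $[r]^q$, we get

$$\mathbb E\,|\kappa_k(A)^2-\kappa_k(f^h)^2|\le q\sqrt{k/r}\le\epsilon'^2.$$

By Markov's inequality, the difference is at most $\epsilon'$ with probability at least $1-\epsilon'$.

**Sampling the entries.** We use two standard facts.

- A class of functions whose values are polynomials of degree at most $q$ in $p$ real parameters has pseudo-dimension $O(p\log 2q)$, and clipping does not increase it (Anthony & Bartlett, 1999, Chapters 8 and 11).
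- A class with values in $[-\tau,\tau]$ and pseudo-dimension $P$ has Rademacher average $O(\tau\sqrt{P/N})$ on any $N$ points. This follows from Dudley's entropy integral and the packing bound of Haussler (1995).

Rank-$k$ tensors on $[r]^q$ have $kqr$ parameters. So for any points $a^t$ and independent uniform signs $\sigma_t$,

$$\mathbb E_\sigma\sup_{\mathrm{rank}(S)\le k}\Big|\frac1N\sum_t\sigma_t\,\mathrm{clip}_\tau(S(a^t))\Big|=O\Big(\tau\sqrt{kqr\log(2q)/N}\Big). \tag{5}$$

Since $|A|\le1$, symmetrization and contraction show that the averages in line 5 deviate from their means, uniformly in $S$, by at most $\epsilon'^2$ in expectation. Also $\mathbb E_a|S-\mathrm{clip}_\tau(S)|\le\mathbb E_aS^2/\tau\le\epsilon'$. Hence with probability at least $1-\epsilon'$ we have $|\hat\kappa-\kappa_k(A)|\le2\epsilon'$, and so $|\hat\kappa^2-\kappa_k(A)^2|\le5\epsilon'$.

Finally, by Chebyshev's inequality, $\frac1r\sum_tf(x^t)^2$ is within $\epsilon'$ of $\|f\|^2$ with probability at least $1-\epsilon'$. Adding the three errors proves the lemma. ∎

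## Appendix B. Proof of the Inverse Theorem

On two copies of the tensor space, let $\mathsf S_i$ exchange the two copies of mode $i$, and let $\mathsf S_D=\prod_{i\in D}\mathsf S_i$. For every $\xi$,

$$\mathrm{tr}\,\rho_D(\xi)^2=\langle\xi^{\otimes2},\mathsf S_D\,\xi^{\otimes2}\rangle.$$

### B.1 Proof of Lemma 3.1

Let $W=\sum_i(I-\mathsf S_i)/2$, and define $\theta_0$ by $e^{-\theta_0}=1-2p$. Then $\mathbb E\,\mathsf S_D=e^{-\theta_0W}$, so the hypothesis reads

$$\langle\xi^{\otimes2},e^{-\theta_0W}\xi^{\otimes2}\rangle\ge1-\gamma.$$

Define $\phi(\theta)=\max_u\langle\xi,e^{-\theta N_u}\xi\rangle$ for $\theta\ge0$. This function is Lipschitz, takes values in $(0,1]$, and has $\phi(0)=1$. Fix $\theta>0$ at which it is differentiable. Let $u$ be a maximizer and set $\chi=e^{-\theta N_u/2}\xi$. Then $\|\chi\|^2=\phi(\theta)$. The function $\langle\xi,e^{-\theta N_u}\xi\rangle$ touches $\phi$ from below at $\theta$, so $-\phi'(\theta)=\langle\chi,N_u\chi\rangle$.

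Fix a mode $i$, and let $\sigma=\rho_i\big(e^{-\theta(N_u-Q_i^u)/2}\xi\big)$. As a function of $u_i$ alone, the objective equals

$$e^{-\theta}\,\mathrm{tr}\,\sigma+(1-e^{-\theta})\,u_i^*\sigma u_i.$$

Thus $u_i$ is a top eigenvector of $\sigma$. It is then also a top eigenvector of $\rho_i(\chi)=e^{-\theta Q_i^u/2}\sigma e^{-\theta Q_i^u/2}$, say with eigenvalue $\lambda$. Since $\mathrm{tr}\,\rho_i(\chi)^2\le\lambda\phi$,

$$\phi\,\langle\chi,Q_i^u\chi\rangle=\phi(\phi-\lambda)\le\phi^2-\mathrm{tr}\,\rho_i(\chi)^2=\langle\chi^{\otimes2},(I-\mathsf S_i)\chi^{\otimes2}\rangle.$$

Summing over $i$ gives $-(\phi^2)'\le4\langle\chi^{\otimes2},W\chi^{\otimes2}\rangle$.

The operator $Q_i^u\otimes I+I\otimes Q_i^u$ commutes with $\mathsf S_i$. It dominates the projector onto $(u_i\otimes u_i)^\perp$, and therefore dominates $(I-\mathsf S_i)/2$. So $\tilde N=N_u\otimes I+I\otimes N_u$ commutes with $W$ and satisfies $\tilde N\succeq W$. It follows that

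$$-(\phi^2)'(\theta)\le4\langle\xi^{\otimes2},We^{-\theta\tilde N}\xi^{\otimes2}\rangle\le4\langle\xi^{\otimes2},We^{-\theta W}\xi^{\otimes2}\rangle.$$

Integrating over $[0,\theta_0]$ yields $1-\phi(\theta_0)^2\le4\gamma$. Since $\phi\ge\phi^2$, the lemma follows. ∎

### B.2 Proof of Lemma 3.2

Set $\delta=\epsilon^2/k$, $\gamma=1/200$ and $\eta=\gamma^2\delta$, so that $\alpha=\delta^2/8$. Let

$$t=\lceil8/\delta^2\rceil,\quad J=\lceil\gamma^{-1}\ln(1/\delta)\rceil,\quad L=\Big\lceil\frac{2ktJ}{\eta^2\gamma^2\epsilon}\Big\rceil,\quad q_0=ktJL,\quad m=4q_0.$$

Before drawing $h$, arrange the bucket indices as follows. Form $q_0$ disjoint *cells* of $\lfloor q/q_0\rfloor$ buckets each, leaving any other buckets unused. Form *batches* of $L$ cells, ordered *chains* of $J$ batches, and $k$ *groups* of $t$ chains. We identify each of these objects with the set of modes hashed into it.

**Uniform concentration.** Fix a batch, and condition on the set $G$ of modes in the earlier batches of its chain. The $L$ cells of the batch are then disjoint $p$-random subsets of $G^c$, where $1/(2q_0)\le p\le1/L$.

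Let $V$ be the span of the eigenvectors of $\rho_{G^c}(T)$ with eigenvalue above $\eta$. It depends only on $G$, and $\dim V\le1/\eta$. For $D\subseteq G^c$, let $M(D)$ be the compression of $\mathsf S_D$ to $V\otimes V$. Then $\|M(D)\|_F^2\le\eta^{-2}$.

Expand $M$ in the orthonormal $p$-biased characters $\chi_I$. For two distinct cells $D,D'$ of the batch,

$$\mathbb E[\chi_I(D)\chi_{I'}(D')]=\mathbf 1_{I=I'}\Big(\frac{-p}{1-p}\Big)^{|I|}.$$

For nonempty $I$ this has absolute value at most $1/(L-1)$. Hence the average $\bar M$ of $M$ over the $L$ cells satisfies $\mathbb E\|\bar M-\mathbb EM\|_F^2\le2/(L\eta^2)$. By Markov's inequality and a union bound over the $ktJ$ batches, with probability at least $1-\epsilon$,

$$\|\bar M-\mathbb EM\|\le\gamma\quad\text{for every batch.} \tag{6}$$

Fix $h$ satisfying (6), and suppose that $\kappa_k(T^h)>\epsilon$. We derive a contradiction.

**Low degree outside one chain.** Apply (3) with buckets as modes and with the $k$ groups as the sets $G_j$. This gives a reference $v$ over the buckets and a group $G^*$ with $\|P_{v,G^*}T\|^2>\delta$.

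Fix a chain $A$ in $G^*$. Let $G_a$ be the union of its first $a$ batches, and let $\pi_a=\|P_{v,G_a}T\|^2$. Then $1\ge\pi_0\ge\dots\ge\pi_J>\delta\ge(1-\gamma)^J$. So some $a<J$ has $\pi_{a+1}\ge(1-\gamma)\pi_a$. Put $G=G_a$ and define the unit tensor

$$\xi=\pi_a^{-1/2}(v_G^*\otimes I)T\in H_{G^c}.$$

Each cell $D$ of batch $a+1$ satisfies $v_D^*\rho_D(\xi)v_D\ge1-\gamma$, and hence $\mathrm{tr}\,\rho_D(\xi)^2\ge1-2\gamma$.

Let $\xi'$ be the projection of $\xi$ onto the subspace $V$ of that batch. Since $\pi_a\xi\xi^*\preceq\rho_{G^c}(T)$, we have $\|\xi-\xi'\|\le\sqrt{\eta/\delta}=\gamma$. Replacing $\xi$ by $\xi'$ therefore changes any $\langle\xi^{\otimes2},\mathsf S_D\xi^{\otimes2}\rangle$ by at most $4\gamma$. Pass to $\xi'$, apply (6), and pass back. For a fresh $p$-random $D\subseteq G^c$ this gives

$$\mathbb E_D\,\mathrm{tr}\,\rho_D(\xi)^2\ge1-11\gamma.$$

Lemma 3.1 now provides a reference $u^A$ on the original modes of $G^c$ with $\langle\xi,(1-2p)^{N_{u^A}}\xi\rangle\ge0.78$. Since $(1-2p)^{m/2}\le e^{-2}$, we get $\|\Pi_{u^A,m/2}\,\xi\|^2\ge1/2$.

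Let $\Pi_A$ project onto the components with at most $m/2$ modes of $A^c$ excited relative to $u^A$. Because $A^c\subseteq G^c$,

$$\|\Pi_AT\|^2\ge\|\Pi_AP_{v,G}T\|^2\ge\pi_a/2\ge\delta/2.$$

**Combining two chains.** For each of the $t$ chains of $G^*$, set $x_A=\Pi_AT$. Then $\langle T,x_A\rangle\ge\delta/2$, so $\|\sum_Ax_A\|^2\ge t^2\delta^2/4$. The diagonal terms contribute at most $t\le t^2\delta^2/8$. Hence two distinct chains satisfy $|\langle x_A,x_{A'}\rangle|\ge\delta^2/8=\alpha$.

These chains are disjoint, so $u^{A'}$ is defined on $A$. Let $\Pi'$ project onto the components with at most $m/2$ modes of $A$ excited relative to $u^{A'}$. Then $\Pi'x_{A'}=x_{A'}$, which gives $\|\Pi'\Pi_AT\|\ge\alpha$.

Let $u$ agree with $u^A$ on $A^c$ and with $u^{A'}$ on $A$. The projectors $\Pi'$ and $\Pi_A$ act on complementary modes, and $\Pi'\Pi_A\preceq\Pi_{u,m}$. Thus $\|\Pi_{u,m}T\|\ge\alpha$, contrary to the hypothesis. ∎

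## Appendix C. Proof of the Splitting Lemma

### C.1 Proof of Lemma 4.1

Write each $C_b$ as a sum of at most $k$ matrices $zz^*$. Among all these vectors $z$, choose a basis $z_1,\dots,z_{k'}$ of their span that has maximum volume. By Cramer's rule, every $z$ has coefficients of modulus at most $1$ in this basis, so $zz^*\preceq k\sum_tz_tz_t^*$.

Let $\mathcal S_1$ consist of the at most $k$ indices that supplied the basis. Then $C_b\preceq k^2\sum_{b'\in\mathcal S_1}C_{b'}$ for every $b$. Remove $\mathcal S_1$ and repeat, for $\lceil k^2/\eta\rceil$ rounds in total, and let $\mathcal S$ be the set of removed indices. For a surviving index $b$, averaging the inequalities from all rounds proves the claim. ∎

### C.2 Proof of Lemma 4.2

Set $R=\lceil8k(k+\Gamma)/\beta^2\rceil$ and $\eta=\beta^2/(8R)$. Let $B_i$ be the Gram matrix of $w_{1,i},\dots,w_{k,i}$, and let $C_b=\sum_{i\in D_b}B_i$.

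Apply Lemma 4.1 a total of $R$ times, each time to the buckets not yet removed. This gives disjoint sets $\mathcal S_1,\dots,\mathcal S_R$. Their union $\mathcal E$ has size at most $E(k,\Gamma,\beta):=Rk\lceil k^2/\eta\rceil$, and

$$C_b\preceq\eta\,\Sigma_t\quad\text{for all }b\notin\mathcal E,\ t\in[R],\qquad\text{where }\Sigma_t:=\sum_{b'\in\mathcal S_t}C_{b'}. \tag{7}$$

Write $\circ$ for the entrywise product of matrices. Let $C_0$ be the Gram matrix of the $c_j$, and define $\Phi(M)=\mathbf 1^\top(C_0\circ M)\mathbf 1$. By the Schur product theorem, $\Phi(M_1\circ\dots\circ M_r)$ is nonnegative on positive semidefinite arguments, and monotone in each of them.

For a set $K$ of buckets, let $C_K$ be the entrywise product of the $C_b$ with $b\in K$. Abbreviate $Y=Y(w)$, $Y^\circ=Y(w^\circ)$ and $Y'=Y'(w^\circ)$. Decomposing $Y$ by its set of excited buckets gives

$$\|Y\|^2=\sum_K\Phi(C_K). \tag{8}$$

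Restricting the sum to sets $K$ disjoint from $\mathcal E$ gives $\|Y^\circ\|^2$, so $\|Y^\circ\|\le\|Y\|$.

Decompose $Y'$ orthogonally as $\sum_\nu Y'_\nu$, where $\nu_b$ counts the excited modes in bucket $b$. Only vectors $\nu$ that vanish on $\mathcal E$ occur. The terms with all $\nu_b\le1$ sum to $Y^\circ$. We bound the other terms in two parts.

**Terms with $|\nu|\le R$.** Suppose $\nu$ has support $K$ and excess $r=|\nu|-|K|\ge1$. The quantity $\|Y'_\nu\|^2$ is the sum of $\Phi(\circ_{i\in I}B_i)$ over the sets $I$ with $|I\cap D_b|=\nu_b$ for all $b$. Each of these terms appears when $\Phi(\circ_bC_b^{\circ\nu_b})$ is expanded, and all other terms of that expansion are nonnegative.

Now keep one copy of each $C_b$, and bound the $r$ extra copies by (7), using a different $t$ for each. This gives

$$\|Y'_\nu\|^2\le\eta^r\,\Phi(C_K\circ\Sigma_1\circ\dots\circ\Sigma_r).$$

Fix $r$. The sets $K,\mathcal S_1,\dots,\mathcal S_r$ are disjoint. So expanding the $\Sigma_t$ and summing over $K$ produces distinct terms of (8), whose total is at most $\|Y\|^2$. At most $R^r$ vectors $\nu$ have a given support of size at most $R$ and excess $r$. The total squared norm of this part is therefore at most

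$$\sum_{r\ge1}(\eta R)^r\|Y\|^2\le\frac{\beta^2}4\|Y\|^2.$$

**Terms with $|\nu|>R$.** Let $\bar\Pi=I-\Pi_{u,R}$ and $y=\bar\Pi Y'$. Let $v_j$ be the reference obtained by normalizing the vectors $u_i+w^\circ_{j,i}$, so that $d(u,v_j)\le\Gamma$. Put $Z_j=(1-1/k)^{N_{v_j}/2}$. We have $\bar\Pi\preceq N_u/R$, and $a(1-1/k)^a\le k$ for all $a\ge0$. By (2),

$$\|Z_j\bar\Pi\|^2=\|Z_j\bar\Pi Z_j\|\le\frac{\|Z_jN_uZ_j\|}R\le\frac{2(k+\Gamma)}R.$$

Applying (4) to $Y'$ and $y$ gives

$$\|y\|^4=|\langle Y',y\rangle|^2\le\|Y'\|^2\sum_j\|Z_jy\|^2\le\frac{\beta^2}4\|Y'\|^2\|y\|^2.$$

Thus $\|y\|^2\le\frac{\beta^2}4\|Y'\|^2$.

**Conclusion.** Let $e=\|Y'-Y^\circ\|^2$. By orthogonality, $\|Y'\|^2=\|Y^\circ\|^2+e\le\|Y\|^2+e$. The two bounds give $e\le\frac{\beta^2}2\|Y\|^2+\frac{\beta^2}4e$, and so $e\le\beta^2\|Y\|^2$. ∎

## Appendix D. Sums of Low-Degree Tensors

### D.1 Proof of Lemma 4.3

Consider one mode, with unit vectors $v,v'$ and orthogonal projectors $F,F'$. Choose the phase of $v'$ so that $\langle Fv,F'v'\rangle=1-a\ge0$. Expanding the squares shows that

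$$\|v-Fv\|^2+\|Fv-F'v'\|^2+\|F'v'-v'\|^2=2a.$$

Hence $1-|\langle v,v'\rangle|^2\le\|v-v'\|^2\le6a$.

Now let $v,v'$ be references and $F,F'$ product projectors. Let $G$ and $G'$ be independent $p$-random and $p'$-random sets. The operator $P_{v,G}FF'P_{v',G'}$ is a tensor product of contractions. By the previous paragraph, its factor on a mode $i\in G\cap G'$ has norm at most $1-(1-|\langle v_i,v'_i\rangle|^2)/6$. Therefore

$$\mathbb E\|P_{v,G}FF'P_{v',G'}\|^2\le\exp\big(-pp'\,d(v,v')/6\big). \tag{9}$$

Assume $\|x\|=\|y\|=1$.

For the first claim, let $v'_{j'}$ be the references spanning $y$. By (4),

$$|\langle Fx,F'y\rangle|^2\le\sum_j\mathbb E_G\|P_{v_j,G}FF'y\|^2.$$

For fixed $j$ and $G$, the last norm equals $|\langle y,F'FP_{v_j,G}z\rangle|$ for some unit vector $z$. Applying (4) to $y$, and then (9), gives

$$|\langle Fx,F'y\rangle|^2\le\sum_{j,j'}\mathbb E\|P_{v_j,G}FF'P_{v'_{j'},G'}\|^2\le k^2e^{-\Delta/(6k^2)}\le\beta^2.$$

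For the second claim, let $u$ be the reference of $y$, and take $p'=\beta^2/(4km)$. Since $y$ has degree at most $m$, we have $\mathbb E\|(I-P_{u,G'})y\|^2\le p'm$. Split $y$ as $P_{u,G'}y+(I-P_{u,G'})y$. Then (4) and (9) give

$$|\langle Fx,y\rangle|^2\le k\big(2e^{-p'\Delta/(6k)}+2p'm\big)\le\beta^2.\qquad∎$$

### D.2 Proof of Lemma 4.4

We may assume $s,m\ge1$. Set $\beta=\epsilon/(6ks)$, take $\Delta$ from Lemma 4.3, and define

$$\Delta'=4k^2\Delta,\qquad M=2m+4\Delta',\qquad E=E(k,2\Delta',\beta),$$

$$\zeta=\frac{\beta^2}{3E},\qquad B=\frac{sM}\zeta+2k\Delta',\qquad\omega=\frac{\beta^2}{3B}.$$

These quantities and their reciprocals are at most $\mathrm{poly}(ksm/\epsilon)$, and none depends on $q$.

**Properties of the hash function.** Call $l$ and $l'$ *neighbors* if $d(u^l,u^{l'})\le2\Delta'$. For neighbors, (2) gives $\langle T_l,N_{u^{l'}}T_l\rangle\le M$. For each $l'$, define weights on the modes by

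$$p_i^{l'}=\sum_{l\text{ neighbor of }l'}\|Q_i^{u^{l'}}T_l\|^2,\qquad\text{so that}\quad\sum_ip_i^{l'}\le sM.$$

Let $\Lambda^{l'}=\bigotimes_b\Lambda_b^{l'}$ project onto the components in which every bucket has at most one mode excited relative to $u^{l'}$. We need three events.

- **(H1)** If $l$ and $l'$ are not neighbors, then $d_h(u^l,u^{l'})>\Delta'$.
- **(H2)** If $l$ and $l'$ are neighbors, then $\|(I-\Lambda^{l'})T_l\|^2\le\beta^2/3$.
- **(H3)** For every $l'$ and every bucket, the total $p^{l'}$-weight of the bucket, excluding one heaviest mode, is at most $\omega$.

For (H1), let $a_i=1-|\langle u_i^l,u_i^{l'}\rangle|^2$. Choose a set $I$ of modes with $2\Delta'<\sum_{i\in I}a_i\le3\Delta'$. By Bonferroni's inequality,

$$d_h(u^l,u^{l'})=\sum_b\Big(1-\prod_{i\in D_b}(1-a_i)\Big)\ge\sum_{i\in I}a_i-\sum_{\substack{i<i'\text{ in }I\\h(i)=h(i')}}a_ia_{i'}.$$

The last sum has mean at most $9\Delta'^2/(2q)$. So a given pair fails with probability at most $5\Delta'/q$.

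For (H2), a set of $a$ excited modes has a collision with probability at most $\min(1,a^2/q)\le a/\sqrt q$. Hence $\mathbb E\|(I-\Lambda^{l'})T_l\|^2\le M/\sqrt q$.

For (H3), the square of the weight in question is at most the sum of $p_i^{l'}p_{i'}^{l'}$ over ordered pairs of distinct modes in the bucket. Summed over all buckets, this has mean at most $(sM)^2/q$.

By Markov's inequality and a union bound, the total failure probability is at most

$$\frac{5s^2\Delta'}q+\frac{3s^2M}{\beta^2\sqrt q}+\frac{s^3M^2}{\omega^2q}.$$

This is at most $\epsilon$ for all $q\ge q_1$, with $q_1\le\mathrm{poly}(ksm/\epsilon)$. Fix an $h$ satisfying (H1)–(H3). The rest of the proof is deterministic, so $S$ may depend on $h$.

**Clustering.** Write $S$ as a linear combination of at most $k$ references $v_j$ over the buckets. Join $j$ and $j'$ when $d_h(v_j,v_{j'})\le\Delta$. Grouping the summands by connected component gives $S=\sum_cS_c$.

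By Lemma 4.3(1), applied with buckets as modes, $1=\|S\|^2\ge(1-k\beta)\sum_c\|S_c\|^2$. In particular $\|S_c\|\le2$. By the same lemma, any product projectors $F_c$ over the buckets satisfy

$$\Big\|\sum_cF_cS_c\Big\|\le\sqrt{\frac{1+k\beta}{1-k\beta}}\le1+2k\beta. \tag{10}$$

Call $l$ *relevant* to $c$ if $d_h(u^l,v_j)\le\Delta$ for some $j\in c$. For each $c$ we will construct a product projector $F_c$ over the buckets, and a tensor $S'_c$ of rank at most $|c|$ over the original modes, such that

$$\|S'_c-F_cS_c\|\le2\beta,\qquad\|T_l-F_cT_l\|\le\beta\quad\text{for all }l\text{ relevant to }c. \tag{11}$$

**Construction for one cluster.** If no $l$ is relevant to $c$, take $F_c=0$ and $S'_c=0$. Otherwise fix a relevant $l'$, and write $u,p_i,\Lambda$ for $u^{l'},p_i^{l'},\Lambda^{l'}$.

By the triangle inequality for $\sqrt{d_h}$, every $v_j$ with $j\in c$, and every relevant $u^l$, is within $d_h$-distance $(k+1)^2\Delta\le\Delta'$ of $u$. By (H1), every relevant $l$ is a neighbor of $l'$.

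Call bucket $b$ *heavy* if $\sum_{i\in D_b}p_i>\zeta$, or if $|\langle v_{j,b},u_{D_b}\rangle|^2<1/2$ for some $j\in c$. Call the other buckets *light*. There are at most $B$ heavy buckets.

For a heavy bucket with heaviest mode $i_b$, let $F_b$ project onto $H_{i_b}\otimes u_{D_b\setminus i_b}$. Every vector in this subspace is a product over the original modes.

For a light bucket, write

$$\Lambda_bv_{j,b}=a_{j,b}\Big(u_{D_b}+\sum_{i\in D_b}w_{j,i}\otimes u_{D_b\setminus i}\Big),\qquad w_{j,i}\perp u_i.$$

Here $|a_{j,b}|^2=|\langle v_{j,b},u_{D_b}\rangle|^2\ge1/2$, so $\sum_{i\in D_b}\|w_{j,i}\|^2\le2(1-|a_{j,b}|^2)$. Summing over the light buckets gives $\sum_i\|w_{j,i}\|^2\le2\Delta'$.

Apply $F_b$ to $S_c$ on the heavy buckets and $\Lambda_b$ on the light ones. The result has norm at most $2$. It has the form $Y(w)$ of Lemma 4.2, where $c_j$ collects the scalars and the factors on the heavy buckets. The lemma gives a set $\mathcal E$ of at most $E$ light buckets.

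For $b\in\mathcal E$, let $F_b$ project onto $u_{D_b}$. For the other light buckets, let $F_b=\Lambda_b$. Set $F_c=\bigotimes_bF_b$ and $S'_c=Y'(w^\circ)$. Then $F_cS_c=Y(w^\circ)$, which gives the first part of (11). Each summand of $S'_c$ is a product over the original modes, so $\mathrm{rank}(S'_c)\le|c|$.

For the second part, all the projectors involved are functions of the commuting operators $Q_i^u$. A union bound over excitation patterns gives

$$I-F_c\preceq(I-\Lambda)+\sum_{b\text{ heavy}}\ \sum_{i\in D_b\setminus i_b}Q_i^u+\sum_{b\in\mathcal E}\sum_{i\in D_b}Q_i^u.$$

By (H2), (H3) and the definition of a light bucket, every relevant $l$ satisfies $\|T_l-F_cT_l\|^2\le\beta^2/3+B\omega+E\zeta=\beta^2$.

**Conclusion.** Let $S'=\sum_cS'_c$, which has rank at most $k$. By (10) and (11), $\|S'\|\le1+4k\beta\le1+\epsilon$.

If $l$ is relevant to $c$, then $|\langle T_l,S_c-F_cS_c\rangle|\le2\beta$ by (11). Suppose it is not. Since $T_l$ also has degree at most $m$ over the buckets, Lemma 4.3(2) bounds each of $|\langle T_l,S_c\rangle|$ and $|\langle T_l,F_cS_c\rangle|$ by $2\beta$.

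In both cases $|\langle T_l,S_c-S'_c\rangle|\le6\beta$. Summing over $l$ and $c$ gives $|\langle X,S-S'\rangle|\le6ks\beta=\epsilon$. ∎

## Appendix E. Proof of Theorem 4.5

The upper bound holds for every $h$. For the lower bound, normalize so that $\|T\|=1$.

Both $\kappa_k(T)$ and $\kappa_k(T^h)$ are $1$-Lipschitz in $T$. Neither changes when the spaces $H_i$ are enlarged, since projecting the factors of a tensor increases neither its rank nor its norm. By approximating $T$, we may therefore assume that the spaces are finite dimensional.

Take $\alpha,m,q_0$ from Lemma 3.2, and start with the residual $R=T$. While some reference $u$ has $\|\Pi_{u,m}R\|\ge\alpha$, record $T_l=\Pi_{u,m}R$ and subtract it from $R$. Each step lowers $\|R\|^2$ by at least $\alpha^2$, so the process stops after $s\le\alpha^{-2}$ steps. We obtain

$$T=X+R,\qquad X=\sum_{l=1}^sT_l,\qquad\|T_l\|\le1,\qquad\|R\|\le1.$$

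This decomposition does not depend on $h$.

Let $q\ge\max(q_0,q_1)$, a threshold that is polynomial in $k/\epsilon$. With probability at least $1-2\epsilon$, we have $\kappa_k(R^h)\le\epsilon$ by Lemma 3.2, and the conclusion of Lemma 4.4 holds for $X$.

Let $S$ be any unit tensor with $\mathrm{rank}(S^h)\le k$, and let $S'$ be the tensor given by Lemma 4.4. Both have rank at most $k$ over the buckets, so

$$\begin{aligned}|\langle T,S\rangle|&\le|\langle T,S'\rangle|+|\langle X,S-S'\rangle|+|\langle R,S\rangle|+|\langle R,S'\rangle|\\&\le(1+\epsilon)\kappa_k(T)+2\epsilon+\epsilon(1+\epsilon)\ \le\ \kappa_k(T)+5\epsilon.\end{aligned}$$

Hence $\kappa_k(T^h)\le\kappa_k(T)+5\epsilon$. Both quantities are at most $1$, so $\mathrm{err}_k(T)-\mathrm{err}_k(T^h)\le10\epsilon$. Rescaling $\epsilon$ by a constant completes the proof. ∎

## Appendix F. Proof of Proposition 5.1

Let $f$ be a uniformly random sign function on $[r]^n$. Apply (5) with $q=n$ to all $r^n$ points. Clipping changes the correlation with a unit-norm tensor by at most $1/\tau$, so

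$$\mathbb E\,\kappa_k(f)\le\frac1\tau+O\Big(\tau\sqrt{knr\log(2n)/r^n}\Big).$$

Optimizing $\tau$ shows that $\mathrm{err}_k(f)\to1$ in probability whenever $knr\log(2n)=o(r^n)$.

1. Take $n=3$ and $r=k$. Every flattening has a side of length at most $k$.

2. On the uniform Boolean cube, compare a random sign function with a random parity, which has rank one. With probability at least $1-2^{-10}$, a sample of $n-10$ points is linearly independent over $\mathbb F_2$. On that event the labels are independent uniform signs in both cases.

3. Take $n=2$ and $r$ large. Compare a random sign matrix with $f(x,y)=B_{\pi(x),\pi'(y)}$, where $B$ is a random $k\times k$ sign matrix and $\pi,\pi':[r]\to[k]$ are random maps. The second function has rank at most $k$. The two interactions can be coupled to agree unless two queried rows collide under $\pi$, or two queried columns collide under $\pi'$. In the first interaction the queries are independent of $\pi$ and $\pi'$. So with $N$ queries a collision has probability at most $N^2/k$, and distinguishing the two cases requires $N=\Omega(\sqrt k)$. ∎
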